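# Estimation of signals in modulation spaces under $\mathcal L^r$ loss: optimal rates and the limits of shrinkage

Claude

*Autonomous unpublished manuscript*

Thresholding of Gabor coefficients recovers signals in modulation spaces from white noise at the optimal $\mathcal L^2$ rate, up to a logarithm. We determine how far this extends to $\mathcal L^r$ loss, $2\le r\le\infty$. For $0<p\le 2$, power weights in time and frequency, and under the smoothness condition necessary for uniform consistency, we find the minimax rate up to logarithmic factors. It is attained by an adaptive, though not computationally efficient, estimator. Shrinkage does not reach this rate. For $2<r<\infty$, every rule which shrinks the coefficients of a fixed Gabor frame with Schwartz windows, singly or in blocks of bounded diameter, loses a power of the noise level. For $p\le1$ the same holds for coordinatewise shrinkage in every orthonormal system, even one tuned to all parameters of the problem.

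*Index Terms*—denoising, Gabor frame, lower bounds, minimax estimation, modulation space, shrinkage.

## I. INTRODUCTION

A signal in a modulation space with small index $p$ has few large time-frequency coefficients, which suggests denoising by thresholding. Dahlke, Heuer, Holzmann and Tafo [4] made this precise in the white noise model
$$dY(x)=f(x)\,dx+\varepsilon\,dW(x),\qquad x\in\mathbb R^d. \tag{1}$$
They found the minimax $\mathcal L^2$ rates over weighted modulation balls and showed that Gabor thresholding attains them, both up to a logarithm.

For wavelets more is true. Donoho et al. [6] showed that thresholding is nearly minimax over Besov balls for the whole scale of $\mathcal L^r$ losses, which for $r>2$ put more weight on short, large errors. The argument does not transfer to time-frequency expansions, as these are not unconditional in $\mathcal L^r$, see Feichtinger, Gröchenig and Walnut [7]. Many discarded coefficients, each below the noise level, may add up to a spike.

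In this paper we determine the minimax $\mathcal L^r$ rates, up to logarithms, over the balls of [4] with positive weight exponents. For $2<r<\infty$ we then show that Gabor shrinkage of bounded range misses these rates by a power of $\varepsilon$, whenever uniformly consistent estimation is possible. In the sparse case $p\le1$, passing to any orthonormal basis does not repair this. By contrast, in $\mathcal L^2$ shrinkage in an unconditional basis of the signal class is essentially optimal (Donoho [5]). A known limitation of coordinatewise rules, due to Cai [1], is logarithmic and is caused by adaptation. Ours persists when all parameters are known.

The closest statistical results concern a single linear functional of a sparse vector, see Cai and Low [2] and Collier, Comminges and Tsybakov [3]. One of our priors is modelled on theirs. An $\mathcal L^r$ bound requires control of exponentially many functionals at once. We obtain it by thresholding the coefficients of the functionals, after approximating them by Maurey's empirical method, which Rudelson and Vershynin [16] used for Fourier sampling. We combine this with Lepski's method [12] and a minimum distance step of the kind studied by Juditsky and Nemirovski [11]. Related Fourier classes have recently been considered in regression by Ma and Yang [13] and in noiseless recovery by Moeller [14].

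Section II collects notation. Section III contains the estimator and the minimax rates, and Section IV the lower bounds for shrinkage. Section V concludes, and the proofs are in Section VI.

## II. MODULATION SPACES AND GABOR FRAMES

Throughout, $0<p\le2\le r\le\infty$, $1/r+1/r'=1$, $u,v>0$ and $0<\varepsilon\le 1$. Consider the weight
$$m_{u,v}(x,\omega)=(1+\|x\|_2^2)^{u/2}+(1+\|\omega\|_2^2)^{v/2}.$$
The modulation space $\mathcal M^p_{m_{u,v}}$ has the (quasi-)norm $\|m_{u,v}V_{h_0}f\|_{\mathcal L^p(\mathbb R^{2d})}$, where $V_{h_0}$ is the short-time Fourier transform with a fixed Schwartz window $h_0\neq0$. For fixed $C>0$ let $\mathcal B$ be the set of real-valued $f$ of norm at most $C$, and put
$$\mathcal R_r(\hat f)=\sup_{f\in\mathcal B}\mathbb E_f\big[\|\hat f-f\|_{\mathcal L^r}^2\big].$$

For $\lambda=(\alpha k,\beta n)\in\Lambda=\alpha\mathbb Z^d\times\beta\mathbb Z^d$ write $h_\lambda(x)=e^{2\pi i\langle\beta n,x-\alpha k\rangle}h(x-\alpha k)$. For every Schwartz function $\psi$ and every such lattice,
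$$\|(\langle f,\psi_\lambda\rangle)\|_{\ell^p_{m_{u,v}}}\lesssim\|f\|_{\mathcal M^p_{m_{u,v}}},\qquad \Big\|\sum_\lambda c_\lambda\psi_\lambda\Big\|_{\mathcal M^p_{m_{u,v}}}\lesssim\|c\|_{\ell^p_{m_{u,v}}}, \tag{2}$$
see Gröchenig [9, Section 12.2] and, for $p<1$, Galperin and Samarah [8]. Constants in $\lesssim$ may depend on $d,p,r,u,v,C$, the windows and the lattice, but not on $\varepsilon$.

We fix a Gabor frame $(h_\lambda)$ whose window $h$ and canonical dual $\tilde h$ are Schwartz functions. Put $\vartheta_\lambda=\vartheta_{k,n}=\langle f,\tilde h_\lambda\rangle$ and $Y_\lambda=\int\overline{\tilde h_\lambda}\,dY$. Grouping the expansion $f=\sum\vartheta_\lambda h_\lambda$ by the time index gives
$$f(x)=\sum_k h(x-\alpha k)F_k(\beta(x-\alpha k)),\qquad F_k(x)=\sum_n\vartheta_{k,n}e^{2\pi i\langle n,x\rangle}. \tag{3}$$
Any function of the form (3) satisfies
$$\|f\|_{\mathcal L^r(\mathbb R^d)}\lesssim\big\|(\|F_k\|_{\mathcal L^r(\mathbb T^d)})_k\big\|_{\ell^r}. \tag{4}$$
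This follows from Jensen's inequality, since the periodizations of $|h|$ over $\alpha\mathbb Z^d$ and $\beta^{-1}\mathbb Z^d$ are bounded. This view of Gabor expansions in $\mathcal L^r$ is that of Gröchenig and Heil [10].

## III. AN ORACLE INEQUALITY AND RATES OF CONVERGENCE

### The estimator

By (4) we may treat each $F_k$ separately. Let $K\ge2$ be an integer and $I=\{n\in\mathbb Z^d:\|n\|_\infty\le K\}$. Suppose we observe
$$y_n=\theta_n+\varepsilon\xi_n,\quad n\in I,\qquad \mathbb E\Big|\sum w_n\xi_n\Big|^2\le\|w\|_2^2\ \text{ for all } w\in\mathbb C^I, \tag{5}$$
where the real and imaginary parts of the $\xi_n$ are jointly Gaussian and centred. We estimate $F=\sum_{n\in I}\theta_ne^{2\pi i\langle n,\cdot\rangle}$ in three steps.

*Test functionals.* Let $X\subset\mathbb T^d$ be the grid of mesh $1/(8K)$, and let $\ell=\log(4\#X)$. For every nonzero $g:X\to\{0,\pm1,\pm i\}$ put
$$M_g=\frac{\#X}{\#\operatorname{supp}g},\qquad L_g(F)=\frac1{\#\operatorname{supp}g}\sum_{z\in X}g(z)F(z)=\sum_{n\in I}\hat g_n\theta_n,$$
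where $\hat g_n=L_g(e^{2\pi i\langle n,\cdot\rangle})$. By Parseval's identity on $X$,
$$\|\hat g\|_\infty\le1,\qquad \|\hat g\|_2^2\le M_g. \tag{6}$$

*Simplified functionals.* Write $[n]=\max(1,\|n\|_\infty)^d$ and $I_t=\{n\in I:[n]\le t^2\}$, so that $\#I_t\le3^dt^2$. Let $\mathcal T=\{0,1,2,4,\dots\}$ end with the first $t$ for which $I_t=I$.

For $t\in\mathcal T$ put $\rho=\sqrt{M_g}/t\in(0,\infty]$ and define $w=w(g,t)$ as follows. On $I_t$ set $w_n=\hat g_n$. If $\rho>1$, set $w_n=0$ elsewhere. If $\rho\le1$, let $m=\lceil4\ell/\rho^2\rceil$. Fix an average $g'$ of $m$ vectors of the form $(\omega e^{2\pi i\langle n,z\rangle})_{n\in I}$, with $\omega\in\{\pm1,\pm i\}$ and $z\in X$, such that
$$\|g'-\hat g\|_\infty\le\rho. \tag{7}$$
Its existence is shown in Section VI-B. Then set $w_n=g'_n\mathbf 1(|g'_n|>2\rho)$ outside $I_t$.

*Selection and fit.* Starting from $\tilde\theta_n=y_n\mathbf 1(|y_n|>16\varepsilon\sqrt\ell)$, estimate $L_g(F)$ by
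$$T_t(g)=\sum_n\hat g_n\tilde\theta_n+\sum_nw_n(g,t)\,(y_n-\tilde\theta_n).$$
Put $\kappa=72\cdot2^d\ell$. Let $\hat t$ be the least $t\in\mathcal T$ with $|T_t(g)-T_{t'}(g)|\le4\kappa\varepsilon t'$ for all larger $t'\in\mathcal T$, and let $T(g)=T_{\hat t}(g)$. Finally, let $\hat F$ minimize
$$\max_g M_g^{-1/r}\,|L_g(G)-T(g)|$$
over trigonometric polynomials $G$ with spectrum in $I$, taking the minimizer of least $\mathcal L^2$ norm.

**Proposition 1.** *In model (5) let $c_n=\min(1,|\theta_n|/\varepsilon)$ and*
$$B_g(t)=\sum_{n\in I\setminus I_t}c_n\min\Big(|\hat g_n|,\frac{\sqrt{M_g}}t\Big),\qquad \Omega(c)=\max_gM_g^{-1/r}\inf_{t\in\{0\}\cup[1,\infty)}\big(t+B_g(t)\big).$$
*With probability at least $1-K^{-12d}$,*
$$\|\hat F-F\|_{\mathcal L^r(\mathbb T^d)}\lesssim\ell^{1+1/r}\,\varepsilon\,\Omega(c).$$
*Moreover, $\|\hat F-F\|_{\mathcal L^r(\mathbb T^d)}\lesssim\ell\varepsilon\sum_{n\in I}(1+|\xi_n|)$ always holds.*

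*Remark.* If $\theta$ has $S$ nonzero entries, then $B_g(t)\le S\min(1,\sqrt{M_g}/t)$, and so $\Omega(c)\lesssim S^{\max(1/2,\,1-2/r)}$. A sum of $S$ sinusoids with unknown frequencies in $I$ can thus be recovered in $\mathcal L^4$ with the $\mathcal L^2$ accuracy $\varepsilon\sqrt S$, up to logarithms.

For fixed $k$, the $Y_{(\alpha k,\beta n)}$, $n\in I$, follow model (5) with $\varepsilon$ multiplied by the square root of the upper frame bound of $(\tilde h_\lambda)$. Let $\hat F_k$ be the resulting estimator, and set
$$\hat f_K(x)=\sum_{\|k\|_\infty\le K}h(x-\alpha k)\,\hat F_k(\beta(x-\alpha k)).$$

### The minimax rates

Put $\tau=u/d$, $\sigma=v/d$, $q=\max(1,p)$ and
$$a_p=\frac{2-q}{2p},\qquad\Gamma(a,b)=\max\left\{\frac b{a+\sigma},\ \frac{b/\sigma+1/(r\tau)}{1+a/\sigma+1/(p\tau)}\right\}.$$
The rate is governed by
$$\gamma=\max\big\{\Gamma(\tfrac1p,\tfrac12),\ \Gamma(a_p,\tfrac12-\tfrac1r)\big\}. \tag{8}$$
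We have $\gamma<1$ if and only if
$$\sigma>\sigma_0:=1-\frac1p-\frac1r, \tag{9}$$
which is automatic for $p\le1$.

**Theorem 2.** *Assume (9). There is $A_0>0$ such that for all $K\ge\max(2,\varepsilon^{-A_0})$,*
$$\mathcal R_r(\hat f_K)\lesssim(\log K)^4\,\varepsilon^{2-2\gamma}.$$

*Remark.* The choice $K=\lceil2\exp(\log^2\varepsilon)\rceil$ is admissible for small $\varepsilon$ and requires no knowledge of $p,u,v$ or $C$.

The exponent cannot be improved.

**Theorem 3.** *For all $0<p\le2\le r\le\infty$ and $u,v>0$,*
$$\liminf_{\varepsilon\downarrow0}\ \varepsilon^{-(2-2\gamma)}\inf_{\hat f}\mathcal R_r(\hat f)>0,$$
*where the infimum is over all estimators in (1). In particular, (9) is necessary for uniform consistency.*

*Remark.* There are four terms in (8). Within a time slot, the least favourable signals either resemble noise or contain a spike that cannot be reliably detected. They occupy either one slot or a growing number of slots. The cheapest such spike has a sparse spectrum for $p<1$ and a full one for $p>1$, which explains the kink of $a_p$ at $p=1$.

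For $r\le4/q$ we have $\gamma=\Gamma(1/p,1/2)$, and $r=2$ gives the rate of [4, Theorem 5]. For $p=2$ and $u\to\infty$ we recover the two classical Sobolev regimes, see Nemirovski [15].

For $u=v=s$ the weight is equivalent to the isotropic weight of [4, Theorem 3]. We can say exactly how far the loss in that theorem can be changed.

**Corollary 4.** *Let $u=v=s>0$. The rate $\varepsilon^{(2d(2-p)+2sp)/(2d+sp)}$ is attainable for $\mathcal R_r$, up to logarithmic factors, if and only if*
$$r\le\frac{4d+2sp}{(dq-sp)_+},$$
*where the right side is $\infty$ if $sp\ge dq$.*

## IV. THE LIMITS OF SHRINKAGE

### Gabor frames

Fix $\Delta\ge0$. A *Gabor shrinkage rule of range $\Delta$* is a finite sum $\hat f=\sum_\lambda\delta_\lambda h_\lambda$ in which $\delta_\lambda$ is a measurable function of $(Y_{\lambda'})_{\|\lambda'-\lambda\|_2\le\Delta}$ and $|\delta_\lambda|\le|Y_\lambda|$. This covers soft and hard thresholding with arbitrary deterministic thresholds for the individual coefficients. It also covers block thresholding as in Yu, Mallat and Bacry [18] with fixed blocks of bounded diameter.

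**Theorem 5.** *Let $2<r<\infty$ and $a_G=\min\{r'/(2p),\ 1/p+1/r-1/2\}$. For small $\varepsilon$, uniformly over all Gabor shrinkage rules of range $\Delta$,*
$$\mathcal R_r(\hat f)\gtrsim\varepsilon^{2-2\Gamma(a_G,1/2)}. \tag{10}$$
*Under (9) we have $\Gamma(a_G,1/2)>\gamma$. For soft or hard thresholding at a common level $\mu$ with $\mu/\varepsilon\to\infty$,*
$$\mathcal R_r(\hat f)\gtrsim\varepsilon^{2-2\Gamma(1/p,\,1-1/r)}. \tag{11}$$

*Remark.* The bound (11) applies to the estimators of [4]. For $u=v=s$ it shows that they lose their $\mathcal L^2$ rate when $2+sp/d<r<\infty$. For $p\le1$ and small $s$, this limit is close to 2, while that of Corollary 4 is close to 4.

### Arbitrary orthonormal systems

One might hope that wavelets, wave packets or some other basis would do better. An *orthogonal shrinkage rule* is an estimator
$$\hat f=\sum_\nu\delta_\nu\Big(\int\varphi_\nu\,dY\Big)\varphi_\nu,$$
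where $(\varphi_\nu)$ is any finite real orthonormal system in $\mathcal L^2(\mathbb R^d)$ and the $\delta_\nu:\mathbb R\to\mathbb R$ are measurable with $|\delta_\nu(y)|\le|y|$. Both are deterministic, but may depend on $\varepsilon,p,r,u,v$ and $C$. No smoothness or localization is assumed.

**Theorem 6.** *Let $2<r<\infty$ and $a_O=1/p-(1-2/r)a_p$. For small $\varepsilon$, uniformly over all orthogonal shrinkage rules,*
$$\mathcal R_r(\hat f)\gtrsim\varepsilon^{2-2\Gamma(a_O,1/2)}.$$
*We have $\Gamma(a_O,1/2)>\gamma$ if $p\le1$, and also if $1<p<2$ and $r\le4/p$.*

Table I illustrates the results.

| Estimators | $p=1$ | $p=1/2$ |
|---|---|---|
| All (sharp up to logarithms) | $\varepsilon^{3/2}$ | $\varepsilon^{5/3}$ |
| Orthogonal shrinkage | $\varepsilon^{10/7}$ | $\varepsilon^{8/5}$ |
| Gabor shrinkage of bounded range | $\varepsilon^{7/5}$ | $\varepsilon^{11/7}$ |
| Universal Gabor thresholding | $\varepsilon^{5/4}$ | $\varepsilon^{3/2}$ |

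TABLE I: Lower bounds for $\mathcal R_4$ when $d=u=v=1$.

## V. CONCLUSIONS AND OUTLOOK

Gabor coefficients suffice for nearly minimax denoising in $\mathcal L^r$, but for $2<r<\infty$ shrinking them locally does not. The estimator of Section III pools information across distant frequencies. It uses exponentially many functionals, and we do not know whether its rate is attainable in polynomial time in general.

We have not determined the exact logarithmic factors, nor shown that the exponents in Theorems 5 and 6 are attained. Thresholds chosen from the whole data set, as in SureShrink, are not covered by these two theorems.

## VI. PROOFS

### A. The exponents, and proof of Corollary 4

For $x>0$ let
$$H_{a,b}(x)=\frac1\sigma\Big(\frac bx-a\Big)+\frac1\tau\Big(\frac1{rx}-\frac1p\Big)_+.$$
Rearranging the two terms in the definition of $\Gamma$ gives
$$\Gamma(a,b)\le x\iff H_{a,b}(x)\le1. \tag{12}$$
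The function $H_{a,b}$ is continuous, and strictly decreasing if $b>0$. Write $H_1=H_{1/p,1/2}$ and $H_2=H_{a_p,1/2-1/r}$.

Since $H_1(p/2)=0$, we have $\Gamma(1/p,1/2)<p/2$. Further, $H_2(p)\le0$ if $p\le1$, and $H_2(1)=\sigma_0/\sigma$ if $p\ge1$. Hence (9) is equivalent to $\gamma<1$, and it implies $\gamma<\min(1,p)$.

We have $H_2(x)\le H_1(x)$ exactly when $1/(rx)\ge1/p-a_p=q/(2p)$. For $r\le4/q$ this holds at $x=\Gamma(1/p,1/2)$, which then equals $\gamma$.

Let $2<r<\infty$ and assume (9). Since $\max(H_1(\gamma),H_2(\gamma))=1$, it follows from (12) that
$$\Gamma(a,\tfrac12)>\gamma\iff a<\min\Big\{\frac1p,\ a_p+\frac1{r\gamma}\Big\}.$$
It therefore suffices that $a<1/p$ and $a\le a_p+1/(r\min(1,p))$. Both inequalities hold for $a_G$, and for $a_O$ when $p\le1$. If $1<p<2$ and $r\le4/p$, then $\gamma<p/2$, the minimum is $1/p$, and $a_O<1/p$. This proves the strict inequalities in Theorems 5 and 6.

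For $\tau=\sigma$, the rate in Corollary 4 is $\varepsilon^{2-2x}$ with $1/x=\sigma+2/p$. At this point $H_1(x)\le1$ for all $r\ge2$, while $H_2(x)\le1$ is equivalent to $q-\sigma p\le(4+2\sigma p)/r$. The corollary thus follows from Theorems 2 and 3. Similarly, $H_{1/p,1-1/r}(x)>1$ when $r>2+\sigma p$, as claimed after Theorem 5. $\square$

### B. Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* To obtain (7), draw $m$ points $z$ independently and uniformly from $\operatorname{supp}g$, and average the vectors $(g(z)e^{2\pi i\langle n,z\rangle})_n$. By Hoeffding's inequality for real and imaginary parts, (7) fails with probability at most $4\#I\,e^{-m\rho^2/4}<1$.

Let $n\notin I_t$. If $w_n\ne0$, then $|\hat g_n|>\rho$ and $|w_n-\hat g_n|\le\rho$. If $w_n=0$, then $|\hat g_n|\le3\rho$. In either case
$$|w_n|\le2|\hat g_n|,\qquad|w_n-\hat g_n|\le3\min(|\hat g_n|,\rho). \tag{13}$$

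*Bounding the noise.* By (5), $\mathbb P(|\sum w_n\xi_n|>x\|w\|_2)\le2e^{-x^2/4}$ for every $w$. Consider the event that, for all $n$, $t$, $z\in X$ and $g$,
$$|\xi_n|\le8\sqrt\ell,\qquad\Big|\sum_{n\in I_t}\xi_ne^{2\pi i\langle n,z\rangle}\Big|\le8\sqrt{\ell\,\#I_t},\qquad\Big|\sum_{n\notin I_t}w_n\xi_n\Big|\le36\,\ell t. \tag{14}$$
The third condition is trivial if $\rho>1$. Otherwise, for given $(M_g,t)$ there are at most $e^{m\ell}$ restrictions of $w$ to $I\setminus I_t$. By (6) and (13), each has norm at most $2\sqrt{M_g}$. We use $x=8\sqrt{m\ell}$ and note that $2x\sqrt{M_g}\le36\ell t$, because $m\le5\ell t^2/M_g$. There are at most $e^{2\ell}$ pairs $(M_g,t)$, and likewise at most $e^{2\ell}$ pairs $(z,t)$. So (14) fails with probability at most $6e^{-13\ell}\le K^{-12d}$.

On the event (14) we have $|\tilde\theta_n-\theta_n|\le\min(|\theta_n|,24\varepsilon\sqrt\ell)\le24\varepsilon\sqrt\ell\,c_n$. Also, $\sum_{n\in I_t}\hat g_n\xi_n$ is an average of unimodular multiples of the second sums in (14). The identity
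$$T_t(g)-L_g(F)=\sum_n(\hat g_n-w_n)(\tilde\theta_n-\theta_n)+\varepsilon\sum_nw_n\xi_n \tag{15}$$
together with (13) now gives
$$|T_t(g)-L_g(F)|\le\kappa\varepsilon\,(t+B_g(t)). \tag{16}$$

*The selection step.* The function $B_g$ is nonincreasing. If $B_g(0)\le1$, then (16) implies $\hat t=0$, and $B_g(0)$ is the infimum in the definition of $\Omega$.

Otherwise let $t^\circ\ge1$ be the least $t\in\mathcal T$ with $B_g(t)\le t$. By (16), $\hat t\le t^\circ$, and hence $|T(g)-L_g(F)|\le6\kappa\varepsilon t^\circ$. Minimality of $t^\circ$ gives $t+B_g(t)\ge t^\circ/2$ for all $t\in\{0\}\cup[1,\infty)$. Combining the two cases,
$$\max_gM_g^{-1/r}|T(g)-L_g(F)|\le12\kappa\varepsilon\,\Omega(c). \tag{17}$$

*Passing to the $\mathcal L^r$ norm.* Put $G=\hat F-F$ and $\|G\|_*=\max_gM_g^{-1/r}|L_g(G)|$. By the definition of $\hat F$, $\|G\|_*$ is at most twice the left side of (17).

Choose $g$ supported on the $j$ grid points where $|G|$ is largest, with $\Re(gG)\ge|G|/\sqrt2$ there. This shows that the $j$-th largest value of $|G|$ on $X$ is at most $\sqrt2(\#X/j)^{1/r}\|G\|_*$. For the normalized counting measure on $X$ we get $\|G\|_{\mathcal L^r(X)}\lesssim\ell^{1/r}\|G\|_*$.

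Let $\mathcal V_K$ be the tensor product de la Vallée Poussin kernel, whose Fourier coefficients equal 1 on $I$ and vanish outside $[-2K,2K]^d$. Then $G(x)=(\#X)^{-1}\sum_{z\in X}G(z)\mathcal V_K(x-z)$. The means of $|\mathcal V_K|$ over $\mathbb T^d$ and over any translate of $X$ are at most $3^d$. Hence $\|G\|_{\mathcal L^r(\mathbb T^d)}\le3^d\|G\|_{\mathcal L^r(X)}$, which proves the first claim.

The second claim follows in the same way from (15), using $|w_n|\le1$ and $|\tilde\theta_n-\theta_n|\le\varepsilon(16\sqrt\ell+|\xi_n|)$. $\square$

To bound $\Omega$ we use two elementary inequalities. Let $\sigma'>\max(\sigma_0,0)$ and $R=\|(c_n[n]^{\sigma'})\|_p$. Then
$$\|c\|_{r'}\lesssim R,\qquad\text{and, if }\sigma_0>0,\quad\|(c_n)_{[n]>N}\|_{r'}\lesssim N^{\sigma_0-\sigma'}R\quad(N\ge1). \tag{18}$$
For $\sigma_0\le0$ this holds because $p\le r'$. Otherwise it is Hölder's inequality with $1/r'=1/p+\sigma_0$.

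**Lemma 7.** *Let $\gamma<1$, $\sigma'>0$ and*
$$\sigma'\ge\frac1{2\gamma}-\frac1p,\qquad\sigma'\ge\frac{1/2-1/r}\gamma-a_p. \tag{19}$$
*If $0\le c_n\le1$ and $R=\|(c_n[n]^{\sigma'})\|_p$, then $\Omega(c)\lesssim R^\gamma$.*

*Proof.* If $\sigma_0>0$, the second condition in (19) gives $\sigma'>\sigma_0$. So (18) applies. Write $M=M_g$ and note that $\|\hat g\|_r\le M^{1/r}$ by (6). For $R\le1$ take $t=0$, which gives $M^{-1/r}B_g(0)\le\|c\|_{r'}\lesssim R\le R^\gamma$.

Let $R>1$. Since $c_n^q\le c_n^p$, Hölder's inequality and (6) yield, for $t\ge1$,
$$B_g(t)\le(Rt^{-2\sigma'})^{p/q}\,M^{1-1/q}\min(1,\sqrt M/t)^{2/q-1}. \tag{20}$$
Put $N=R^{1/(\sigma'+a_p)}$.

For $1\le M\le N$ choose $t$ by $t^{2+2\sigma'p}=R^pM^{q/2}$. Then $B_g(t)\le t$ by (20). Being a power of $M$, the quantity $M^{-1/r}t$ is largest at $M=1$ or $M=N$. Its values there are $R^{1/(2\sigma'+2/p)}$ and $N^{1/2-1/r}$, and both are at most $R^\gamma$ by (19).

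For $M>N$ choose $t=\sqrt N$, so that $M^{-1/r}t\le N^{1/2-1/r}$. If $\sigma_0\le0$, then $1-1/q-1/r\le0$, and (20) gives
$$M^{-1/r}B_g(t)\le N^{1/q-1/2}M^{1-1/q-1/r}\le N^{1/2-1/r}.$$
If $\sigma_0>0$, then (18) gives $M^{-1/r}B_g(t)\lesssim N^{\sigma_0-\sigma'}R=N^{1/2-1/r}$. $\square$

*Proof of Theorem 2.* Put $\tau'=(1/(r\gamma)-1/p)_+$ and $\sigma'=\sigma(1-\tau'/\tau)$. Then (19) holds by (12). Also $\sigma'>0$, since either $\sigma'=\sigma$ or $\sigma'\ge1/(2\gamma)-1/p\ge\tau'>0$. As $\tau'/\tau+\sigma'/\sigma=1$,
$$m_{u,v}(\alpha k,\beta n)\gtrsim\max([k]^\tau,[n]^\sigma)\ge[k]^{\tau'}[n]^{\sigma'}.$$
Let $R_k$ be the quantity $R$ of Lemma 7 for time index $k$, $\|k\|_\infty\le K$. By (2), $\|(R_k[k]^{\tau'})\|_p\lesssim1/\varepsilon$. We deduce
$$\|(R_k^\gamma)\|_r=\|(R_k)\|_{r\gamma}^\gamma\lesssim(\ell^{\tau'}/\varepsilon)^\gamma\le\ell^{1/r}\varepsilon^{-\gamma}.$$
Here we used $r\gamma\ge p$ if $\tau'=0$, and otherwise Hölder's inequality with $\sum_{\|k\|_\infty\le K}[k]^{-1}\lesssim\ell$.

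Let $f_K$ be the part of (3) with $\|k\|_\infty,\|n\|_\infty\le K$. By (4), Proposition 1 and Lemma 7,
$$\|\hat f_K-f_K\|_{\mathcal L^r}\lesssim\ell^{1+2/r}\varepsilon^{1-\gamma}$$
outside an event of probability $\lesssim K^{-11d}$. By the second claim of Proposition 1, the fourth moment of this norm is $\lesssim(\ell\varepsilon K^{2d})^4$. By Cauchy–Schwarz, the exceptional event contributes $\lesssim\varepsilon^2$ to the risk.

Finally fix $\sigma''$ with $\max(\sigma_0,0)<\sigma''<\sigma$. By (4), the Hausdorff–Young inequality, (18) and $p\le r$,
$$\|f-f_K\|_{\mathcal L^r}\lesssim\Big(\sum_{\max(\|k\|_\infty,\|n\|_\infty)>K}|\vartheta_{k,n}|^p[n]^{\sigma''p}\Big)^{1/p}\lesssim K^{-\min(u,v)(1-\sigma''/\sigma)}.$$
This is $\lesssim\varepsilon$ if $A_0$ is large enough. $\square$

### C. Test functions and proof of Theorem 3

Fix a real smooth $\psi$ supported in $[-1,1]^d$ with $\sum_{z\in\mathbb Z^d}\psi^2(x-z)=1$, and an integer $D\ge3$. Let $L_0$ and $L$ be powers of 4, and put $J=L_0^d$ and $N=L^d$. For $k\in\{1,\dots,L_0\}^d$ and $l\in\{1,\dots,L\}^d$ define
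$$e^c_{k,l}(x)=\sqrt2\,\psi(x-Dk)\cos(2\pi D\langle l,x\rangle),$$
and define $e^s_{k,l}$ in the same way with the sine. These $2JN$ functions, denoted $e_j$, are orthonormal. They occupy $J$ disjoint time slots. By (2), and by Bessel's and Hölder's inequalities,
$$\Big\|\sum\theta_je_j\Big\|_{\mathcal M^p_{m_{u,v}}}\lesssim(J^\tau+N^\sigma)\|\theta\|_p,\qquad\sum_j|\langle G,e_j\rangle|^2\lesssim J^{1-2/r}\|G\|_{\mathcal L^r}^2. \tag{21}$$
For functions $G_k$ on $\mathbb T^d$ we also have
$$\Big\|\sum_k\psi(\cdot-Dk)\,G_k(D\,\cdot)\Big\|_{\mathcal L^{r'}}\lesssim J^{1/r'}\max_k\|G_k\|_{\mathcal L^{r'}(\mathbb T^d)}. \tag{22}$$
We use (22) with two standard bounds. First, $\|\mathcal V_L\|_{\mathcal L^{r'}}\lesssim N^{1/r}$. Second, for $r<\infty$ the Dirichlet kernel of a cube of $Q$ frequencies has $\mathcal L^{r'}$ norm $\lesssim Q^{1/r}$.

**Lemma 8.** *Let $a,b\ge0$ and $T>0$ be fixed. For small $\varepsilon$ one can choose $J$ and $N$, with $N\to\infty$, such that $J^{1/r}N^b\gtrsim\varepsilon^{-\Gamma(a,b)}$ and*
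$$\varepsilon\sum\theta_je_j\in\mathcal B\quad\text{for all real }\theta\text{ with }\ \|\theta\|_p^p\le TJN^{ap}.$$

*Proof.* By (21), the inclusion holds if $\varepsilon J^{1/p}N^a(J^\tau+N^\sigma)$ is below a suitable constant. One choice is $J=1$ and $N\asymp\varepsilon^{-1/(a+\sigma)}$. Another is $J^\tau\asymp N^\sigma\asymp\varepsilon^{-1/(1+a/\sigma+1/(p\tau))}$. With small constants both are admissible, and they give the two terms of $\Gamma(a,b)$. $\square$

*Proof of Theorem 3.* First apply Lemma 8 with $(a,b)=(1/p,1/2)$ and $T=2$. Let $f=\varepsilon\sum\pm e_j$ with independent fair signs. Each coefficient has Bayes risk $\gtrsim\varepsilon^2$, so (21) gives
$$\mathcal R_r(\hat f)\gtrsim\varepsilon^2J^{2/r}N\gtrsim\varepsilon^{2-2\Gamma(1/p,1/2)}.$$

Next take $(a,b)=(a_p,1/2-1/r)$. Put $(Q,\zeta)=(\sqrt N,1)$ if $p\le1$, and $(Q,\zeta)=(N,N^{-1/2})$ if $p>1$. In both cases $Q\zeta=\sqrt N$ and $Q\zeta^p=N^{pa_p}$.

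Split the frequencies into $Q$ groups of equal size. Independently for each $k$, toss a fair coin $\iota_k\in\{0,1\}$ and pick one frequency uniformly from each group. Give the corresponding $e^c_{k,l}$ the coefficient $\varepsilon\zeta\iota_k$, and set all other coefficients to zero. The resulting $f$ lies in $\mathcal B$.

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $(\int e^c_{k,l}\,dY)_l$ given $\iota_k=0$ and $\iota_k=1$. The usual second moment computation, as in [3], gives
$$\int\frac{(d\mathbb P_1)^2}{d\mathbb P_0}=\Big(1+\frac QN\big(e^{\zeta^2}-1\big)\Big)^Q\le e^{2Q^2\zeta^2/N}=e^2.$$
Thus $\int\min(d\mathbb P_0,d\mathbb P_1)\ge e^{-2}/2$, see Tsybakov [17, Lemmas 2.6 and 2.7]. The remaining observations are independent of $\iota_k$ and this block.

For $g_k=\psi(\cdot-Dk)\mathcal V_L(D\,\cdot)$ we have $\langle f,g_k\rangle=\varepsilon\sqrt{2N}\,\iota_k$. Therefore every estimator satisfies $\mathbb E|\langle\hat f-f,g_k\rangle|\gtrsim\varepsilon\sqrt N$ under the prior. Summing over $k$ and using (22),
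$$\varepsilon J\sqrt N\lesssim J^{1/r'}N^{1/r}\,\mathbb E\|\hat f-f\|_{\mathcal L^r}.$$
Hence $\mathcal R_r(\hat f)\gtrsim(\varepsilon J^{1/r}N^{1/2-1/r})^2$, which yields the second term of (8). $\square$

### D. Proof of Theorem 5

Here we use only the functions $e_j=e^c_{k,l}$, which are localized at $z_j^\pm=(Dk,\pm Dl)$. We first show that for large $D$ a rule of bounded range treats them almost separately.

Let $P_\lambda$ be the orthogonal projection onto the real span of $\Re\tilde h_{\lambda'}$ and $\Im\tilde h_{\lambda'}$, $\|\lambda'-\lambda\|_2\le\Delta$. The law of $\delta_\lambda$ depends on $f$ only through $P_\lambda f$. Choose an orthonormal basis $(\phi^\nu)$ of the complex span of the $\tilde h_{\lambda'}$, $\|\lambda'\|_2\le\Delta$. It consists of finitely many Schwartz functions, and the range of $P_\lambda$ is spanned by the $\Re\phi^\nu_\lambda$ and $\Im\phi^\nu_\lambda$.

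The Gram matrix of these functions depends only on the frequency index of $\lambda$. By the Riemann–Lebesgue lemma, it tends to half the identity as this index tends to infinity. Its nonzero eigenvalues are therefore bounded below uniformly in $\lambda$, and so $\|P_\lambda e_j\|_{\mathcal L^2}\lesssim\sum_\nu|\langle e_j,\phi_\lambda^\nu\rangle|$. By Schwartz decay,
$$\|P_\lambda e_j\|_{\mathcal L^2}+|\langle h_\lambda,e_j\rangle|\lesssim\omega_{\lambda j}:=\sum_\pm(1+\|\lambda-z_j^\pm\|_2)^{-4d-2}.$$
The $z_j^\pm$ are distinct points of $D\mathbb Z^{2d}$. Hence
$$\sum_j\omega_{\lambda j}\lesssim1,\qquad\sum_\lambda\omega_{\lambda j}\lesssim1,\qquad\sum_{j'\ne j}\sum_\lambda\omega_{\lambda j}\omega_{\lambda j'}\lesssim\frac1D. \tag{23}$$
The constants in the last two displays do not depend on $D$.

By Gaussian differentiation, the derivative of $f\mapsto\mathbb E_f\delta_\lambda$ in a direction $e$ has modulus at most $\varepsilon^{-1}(\mathbb E_f|Y_\lambda|^2)^{1/2}\|P_\lambda e\|_{\mathcal L^2}$. If $f=\sum\theta_je_j$ with all $|\theta_j|\le\varepsilon$, this is $\lesssim\|P_\lambda e\|_{\mathcal L^2}$ by (23).

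Let $S$ consist of all $(k,l)$ with $l$ in a given cube of $Q$ frequencies. Put $g=\sum_{j\in S}e_j$ and $f=\varepsilon\zeta g$, where $0<\zeta\le1$. Let $X_j=\Re\langle\hat f,e_j\rangle$ and $s_j^2=\mathbb E_0X_j^2$. By the derivative bound and (23), we can fix $D$, independently of the rule and of $\varepsilon$, so that
$$|\mathbb E_fX_j-\mathbb E_{\varepsilon\zeta e_j}X_j|\le\varepsilon\zeta/4,\qquad j\in S.$$
Applying Cauchy–Schwarz to the likelihood ratio gives
$$|\mathbb E_{\varepsilon\zeta e_j}X_j-\mathbb E_0X_j|\le s_j\big(e^{\zeta^2}-1\big)^{1/2}\le2\zeta s_j.$$

Suppose the average of $s_j$ over $S$ is at most $\varepsilon/8$. Then the mean of $\Re\langle\hat f,g\rangle$ changes by at most $\varepsilon\zeta JQ/2$ between the signals $0$ and $f$, whereas $\langle f,g\rangle=\varepsilon\zeta JQ$. By (22), $\|g\|_{\mathcal L^{r'}}\lesssim J^{1/r'}Q^{1/r}$. Provided that $f\in\mathcal B$, it follows that
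$$\mathcal R_r(\hat f)^{1/2}\gtrsim\varepsilon\zeta J^{1/r}Q^{1-1/r}. \tag{24}$$

For (10), apply Lemma 8 with $(a,b)=(a_G,1/2)$. It suffices to show that $\mathcal R_r(\hat f)\gtrsim\varepsilon^2J^{2/r}N$. If the average of all $s_j$ exceeds $\varepsilon/8$, this follows from (21) at the signal $0$. Otherwise every partition of the frequencies into equal dyadic cubes contains a cube to which (24) applies. Take $Q\asymp N^{r'/2}$ and $\zeta=1$ if $a_G=r'/(2p)$, and otherwise $Q=N$ and $\zeta=N^{1/r-1/2}$. In both cases $Q\zeta^p\lesssim N^{pa_G}$, so that $f\in\mathcal B$, and $\zeta Q^{1-1/r}\asymp\sqrt N$.

For (11), we have $|\delta_\lambda|\le|Y_\lambda|\mathbf 1(|Y_\lambda|\ge\mu)$, whether the modulus or the real and imaginary parts are thresholded. Hence $\sup_\lambda\mathbb E_0|\delta_\lambda|^2=o(\varepsilon^2)$, and $\max_js_j=o(\varepsilon)$ by (23). Use (24) with $Q=N$ and $\zeta=1$, and Lemma 8 with $(a,b)=(1/p,1-1/r)$. $\square$

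### E. Proof of Theorem 6

We show that a system which denoises sparse signals well must itself be essentially sparse in the $e_j$. Such a system then fails to pick up a spike assembled from many frequencies.

Let $\eta>0$ be a small absolute constant, and let $T\ge2$ be large depending on $\eta$. Apply Lemma 8 with $(a,b)=(a_O,1/2)$ and $2T$ in place of $T$. Rescale signals, $\mathcal B$ and estimator so that $\varepsilon=1$. Put $n=2JN$ and $A=N^{1/2-1/r}$. Since $nA^{q-2}=2JN^{pa_O}$,
$$\sum\theta_je_j\in\mathcal B\quad\text{whenever}\quad\|\theta\|_p^p\le TnA^{q-2}. \tag{25}$$
We have to show that $\mathcal R_r(\hat f)\gtrsim J^{2/r}N$.

Let $P$ be the orthogonal projection onto the real span $E$ of the $e_j$, and write $\|\cdot\|$ for the $\mathcal L^2$ norm. By (21) we may assume that
$$\mathbb E_f\|P\hat f-f\|^2\le\eta^2n\qquad\text{for all }f\in\mathcal B\cap E. \tag{26}$$

*Preliminary bounds.* Put $\varphi_{\nu j}=\langle\varphi_\nu,e_j\rangle$ and $w_\nu=\sum_j\varphi_{\nu j}^2$. Then $w_\nu\le1$ and $\sum_\nu w_\nu\le n$. For a standard normal $\xi$, let $\Psi_\nu(x)$ and $s_\nu(x)$ be the mean and standard deviation of $\delta_\nu(x+\xi)$. We have
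$$|\Psi_\nu'(x)|\le s_\nu(x)\le\sqrt{1+x^2},\qquad|\Psi_\nu(x)-\Psi_\nu(0)|\le3|x|, \tag{27}$$
$$|\Psi_\nu'(x)|+|\Psi_\nu''(x)|\lesssim s_\nu(0)\,e^{x^2}. \tag{28}$$
Indeed, $\Psi_\nu'(x)=\operatorname{Cov}(\delta_\nu(x+\xi),\xi)$ and $|\Psi_\nu(x)|\le|x|+1$, which give (27). For (28), differentiate
$$\Psi_\nu(x)-\Psi_\nu(0)=\mathbb E\big[(\delta_\nu(\xi)-\Psi_\nu(0))\,e^{x\xi-x^2/2}\big]$$
and apply Cauchy–Schwarz.

Write $x_\nu=\langle f,\varphi_\nu\rangle$. By independence of the empirical coefficients, the variance part of $\mathbb E_f\|P\hat f-f\|^2$ is $\sum_\nu w_\nu s_\nu(x_\nu)^2$. Thus (26) at $f=0$, together with (27), yields
$$\sum_\nu w_\nu s_\nu(0)\le\eta n,\qquad\mathbb E_f\|P\hat f-f\|^2\lesssim n+\|f\|^2\quad\text{for all }f\in E. \tag{29}$$

*The system is essentially sparse.* Call an entry $\varphi_{\nu j}$ *small* if $\varphi_{\nu j}^2\le w_\nu/A^2$, and *large* otherwise. A superscript $\flat$ restricts a sum over $j$ to the small entries. We claim that
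$$\sum_\nu w_\nu^\flat\le4\eta n. \tag{30}$$

Let $f=\sum_j\theta_je_j$ with $\theta_j=A\chi_jZ_j$, where the $\chi_j$ are Bernoulli$(A^{-2})$, the $Z_j$ are standard normal, and all are independent. Then $\mathbb E\|f\|^2=n$, $\mathbb E\|f\|^4\le4n^2$ and $\mathbb E\|\theta\|_p^p\le nA^{p-2}$. By (25) and Markov's inequality, $\mathbb P(f\notin\mathcal B)\le1/T$. For $T$ large, (26), (29) and Cauchy–Schwarz give $\mathbb E\|P\hat f-f\|^2\le2\eta^2n$ under this prior. In particular,
$$\mathbb E\langle\hat f,f\rangle\ge(1-2\eta)n,\qquad\sum_\nu w_\nu\,\mathbb Es_\nu(x_\nu)^2\le2\eta^2n. \tag{31}$$

Given $\chi$, the coefficient $x_\nu$ is centred normal with variance $V_\nu=A^2\sum_j\chi_j\varphi_{\nu j}^2$. Gaussian integration by parts and (27) give
$$\mathbb E[x_\nu\Psi_\nu(x_\nu)\mid\chi]\le V_\nu\,\mathbb E[s_\nu(x_\nu)\mid\chi].$$
With $y=x_\nu+\xi$, the left side also equals $V_\nu(1+V_\nu)^{-1}\mathbb E[y\delta_\nu(y)\mid\chi]$. This is at most $V_\nu$, because $\delta_\nu$ shrinks. Using $V\min(1,s)\le(V-V^\flat)+V^\flat s$, we obtain
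$$\mathbb E\langle\hat f,f\rangle\le\sum_\nu(w_\nu-w_\nu^\flat)+\sum_\nu\mathbb E\big[V_\nu^\flat s_\nu(x_\nu)\big].$$
Now $\mathbb E(V_\nu^\flat)^2\le w_\nu^2+A^2\sum_{j\text{ small}}\varphi_{\nu j}^4\le2w_\nu^2$. By Cauchy–Schwarz and (31), the last sum in the display is at most $2\eta n$. Comparison with the first inequality of (31) proves (30).

*A spike is missed.* Let the $t_k$ be independent and uniform on $\mathbb T^d$, and put
$$g(x)=\sqrt2\sum_{k,l}\psi(x-Dk)\cos\big(2\pi\langle l,Dx-t_k\rangle\big)=\sum_jg_je_j(x).$$
The $g_j$ are centred and uncorrelated, with variance $1/2$ and $|g_j|\le1$. By (22), $\|g\|_{\mathcal L^{r'}}\lesssim J^{1/r'}N^{1/r}$.

Let $f=\sum_j\chi_jg_je_j$, where now the $\chi_j$ are independent Bernoulli$(1/A)$, independent of $g$. Then $\mathbb E\langle f,g\rangle=n/(2A)$. With $G_\nu=\sum_jg_j\varphi_{\nu j}$ we have
$$x_\nu=\frac{G_\nu}A+U_\nu,\qquad U_\nu=\sum_j\Big(\chi_j-\frac1A\Big)g_j\varphi_{\nu j}.$$
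Put $b_\nu=\mathbb E[\Psi_\nu(x_\nu)\mid g]-\Psi_\nu(0)$. Since $\mathbb EG_\nu=0$, we have $\mathbb E\langle\hat f,g\rangle=\sum_\nu\mathbb E[G_\nu b_\nu]$. We bound $b_\nu$ for fixed $g$.

Suppose first that $|G_\nu|\le2A$. Add the summands of $U_\nu$ one at a time, expanding $\Psi_\nu$ to second order at each step. The summands are independent and centred, have modulus at most 1, and have variances at most $\varphi_{\nu j}^2/A$. By Hoeffding's inequality, every partial sum $U$ satisfies $\mathbb P(|U|>t)\le2e^{-2t^2}$, so $\mathbb E\exp((3+|U|)^2)\lesssim1$. The first order terms have mean zero, and (28) gives
$$|b_\nu|\le|\Psi_\nu(G_\nu/A)-\Psi_\nu(0)|+\text{const.}\cdot\frac{s_\nu(0)w_\nu}A\lesssim\frac{s_\nu(0)\,(|G_\nu|+w_\nu)}A.$$

Suppose next that $|G_\nu|>2A$. By (27), $|b_\nu|\le3(|G_\nu|/A+1)\le5|G_\nu|/A$. The large entries satisfy $\sum_{j\text{ large}}|\varphi_{\nu j}|\le A\sqrt{w_\nu}\le A$. Hence $|G_\nu|\le2|G_\nu^\flat|$, and $|G_\nu b_\nu|\le20(G_\nu^\flat)^2/A$.

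We have $\mathbb EG_\nu^2=w_\nu/2$ and $\mathbb E(G_\nu^\flat)^2=w_\nu^\flat/2$. The two cases, together with (29) and (30), therefore give
$$|\mathbb E\langle\hat f,g\rangle|\lesssim\frac1A\sum_\nu\big(w_\nu s_\nu(0)+w_\nu^\flat\big)\lesssim\frac{\eta n}A,$$
with absolute constants. Fix $\eta$ so small that $\mathbb E\langle f-\hat f,g\rangle\ge n/(4A)$.

By (25), $f\in\mathcal B$ unless $\sum_j\chi_j>2n/A$. This event has probability at most $e^{-n/(3A)}=o(1/A)$, because $A\le\sqrt N$ and $N\to\infty$. By (29) and $\|f\|^2,\|g\|^2\le n$, it contributes $o(n/A)$ to the expectation. So for some realization of $(f,g)$ with $f\in\mathcal B$ we have $\mathbb E_f\langle f-\hat f,g\rangle\ge n/(8A)$. By Hölder's inequality,
$$\mathbb E_f\|\hat f-f\|_{\mathcal L^r}\gtrsim\frac{JN}{A\,J^{1/r'}N^{1/r}}=J^{1/r}\sqrt N,$$
as required. $\square$
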